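\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Inverse sampling of bounded random vectors\\ with an exact Wishart pivot\\ for a nonsingular second-moment matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential estimation of the second-moment matrix $\Sigma$ of a random vector from independent observations is addressed. It is only assumed that the vector lies in a known compact subset of $\R^d$ and that $\Sigma$ is nonsingular. For each $r \in \mathbb N$, a randomized stopping rule and a statistic $W$ are given such that $2W$ is exactly Wishart, with $2r$ degrees of freedom and scale matrix $\Sigma^{-1}$, whatever the distribution of the observations. For Bernoulli trials the rule is inverse binomial sampling. As a consequence, the risk guarantees known for a probability under normalized losses, such as linear-linear and inverse-linear, carry over to the mean squared error of a best linear predictor. The mean symmetric ratio between $\Sigma$ and its estimate can also be guaranteed, and least-squares coefficients have exact Student intervals without a regression model. The average sample size is determined exactly; on the unit ball it is the mean of the largest eigenvalue of $W$. Any procedure with the same Wishart property needs, at every distribution, at least a fraction $1-\sqrt{2(\log \ell)/\ell}-1/\ell$ of that average, where $\ell \geq d$ is the largest leverage on the set. On an unbounded set no such procedure exists. An implementation by pivoting is given, in which the average number of pivots is at most $25rd^2$ times the average sample size.

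\emph{Keywords:} Sequential estimation, Inverse sampling, Normalized loss, Symmetric ratio, Wishart distribution, Exact pivot.
\end{abstract}

\section{Motivation and considered problem}
\label{sec: motiv}

When a probability $p$ may be arbitrarily small, the error of an estimate $\hat p$ is informative only in relation to $p$. Quality is then measured by a risk of the form $\E[L(\hat p/p)]$. Two examples of such \emph{normalized} losses are the linear-linear loss $L(x) = a(1-x)^+ + b(x-1)^+$ and the inverse-linear loss $L(x) = a(1/x-1)^+ + b(x-1)^+$. For $a=b=1$ the second is the \emph{symmetric ratio} $\max\{\hat p/p, p/\hat p\}$ minus $1$.

No fixed number of Bernoulli trials makes these risks small for all $p$. This can be achieved with \emph{inverse binomial sampling} \citep{Haldane45}, which stops at the $r$-th success and takes a number $N$ of trials with mean $r/p$. Under regularity conditions on $L$, the risk of an estimator that behaves as $\Omega/N$ for large $N$ tends, as $p \rightarrow 0$, to
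\begin{equation}
\label{eq: eta}
\bar\eta(\Omega) = \frac{1}{(r-1)!} \int_0^\infty \nu^{r-1} e^{-\nu} L(\Omega/\nu) \,\dd\nu,
\end{equation}
and no estimator based on this rule can guarantee less than $\min_\Omega \bar\eta(\Omega)$ \citep{Mendo12}. For the two losses above, \citet{Mendo10} finds estimators whose risk stays below its limit for every $p$. Thus $r$ can be chosen with no information about $p$.

The question studied here is whether a guarantee of this kind is possible when the unknown is a matrix. Let $X$ be a bounded random vector in $\R^d$ with arbitrary distribution, and let $\Sigma = \E[XX\T]$ be nonsingular. A Bernoulli trial is the case $d=1$, $\Sigma=p$. The symmetric ratio has a direct extension to positive definite matrices,
\begin{equation}
s(\hat\Sigma,\Sigma) = \min\{ s \geq 1 : \Sigma/s \preceq \hat\Sigma \preceq s\Sigma \},
\end{equation}
whose logarithm is the metric of \citet{Thompson63}. Normalized loss is also natural for the scalar parameters
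\begin{equation}
\label{eq: theta}
\theta_c = \frac{1}{c\T\Sigma^{-1}c} = \min\{ \E[(v\T X)^2] : c\T v = 1 \}, \qquad c \neq 0.
\end{equation}

As an example, if $X$ consists of some regressors and a response, and $c$ selects the response, $\theta_c$ is the mean squared error of the best linear predictor. It may be very small and due to rare events, even if no entry of $\Sigma$ is small. As another, let each observation be a random link $\{i,j\}$ of a network, coded as the difference $e_i-e_j$ of two coordinate vectors, with the coordinate of one node deleted. Then $\theta_c$ for $c=e_i-e_j$ is the effective conductance between $i$ and $j$, the conductance of each link being its probability.

For the mean of a scalar variable in $[0,1]$ the problem is well understood. \citet{Dagum00} and \citet{Chen07} guarantee a relative error by stopping when the sum of the observations reaches a threshold. The closest work to the present one is that of \citet{Huber17}. He attaches an exponential waiting time to each trial, and notes that $p$ times the time of the $r$-th success has a gamma distribution free of $p$. With this pivot the risk equals \eqref{eq: eta} for every $p$ and $L$. \citet{Huber22} reduces the sample size for $p$ not small by means of a two-stage procedure. For normal observations, exact sequential pivots go back to \citet{Stein45}. For matrices, the available distribution-free guarantees are inequalities, with a sample size that depends on a leverage or kurtosis parameter \citep{Tropp12,Ostrovskii19}.

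Huber's method can be applied to $v\T\Sigma v$ for one fixed $v$. However, the statistics obtained for different $v$ do not form a quadratic form, and the minimizing $v$ in \eqref{eq: theta} is unknown. No exact distribution-free pivot for $\Sigma$ or $\theta_c$ with $d>1$ seems to have been given before.

Section~\ref{sec: res} defines a stopping rule that produces such a pivot, with a Wishart distribution in place of the gamma distribution, for observations in a known compact set. Its average sample size is computed. It is shown to be optimum among all procedures with this Wishart property, up to a factor that tends to $1$ as $\Sigma$ approaches singularity or as $d$ grows. Section~\ref{sec: disc} derives the resulting guarantees, discusses their cost and gives an efficient implementation. All proofs are collected in Section~\ref{sec: proofs}.

\section{Main results}
\label{sec: res}

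Let $\cX$ be a known compact set that spans $\R^d$, and let $\cP$ be the class of all distributions on $\cX$ with nonsingular second-moment matrix. The observations $X_1, X_2, \ldots$ are independent, with an unknown distribution $P \in \cP$. For a positive semidefinite matrix $A$, define
\begin{equation}
h(A) = \max_{x \in \cX} x\T A x, \qquad \ell = h(\Sigma^{-1}).
\end{equation}
The largest leverage $\ell$ plays the role of $1/p$. Since $\E[X\T\Sigma^{-1}X]=d$, it satisfies $\ell \geq d$. If $\cX$ is the unit ball, $h(A) = \lambda_{\max}(A)$ and $\ell = 1/\lambda_{\min}(\Sigma)$.

Although the data are real, the procedure works with points $z \in \mathbb C^d$. The conjugate transpose is denoted by $z^*$, so that $|x\T z|^2 = x\T \re(zz^*) x$ for real $x$. A \emph{constraint} is a pair $(x,u)$ with $x \in \R^d$, $u>0$. The point $z$ \emph{satisfies} it if $|x\T z|^2 < u$, and the constraint is \emph{tight} at $z$ if $|x\T z|^2 = u$.

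Consider a finite family $\cC$ of constraints $(x_i,u_i)$, $i=1,\ldots,n$, and let $V$ be the span of the $x_i$. A \emph{vertex} of $\cC$ is a pair $(B,\phi)$, where $B$ is a set of indices such that $(x_i)_{i \in B}$ is a basis of $V$, and $\phi = (\phi_i)_{i \in B}$ is a collection of phases in $[0,2\pi)$. Its \emph{point} is the only $z \in V+\ii V$ such that
\begin{equation}
\label{eq: vertex}
x_i\T z = \sqrt{u_i}\, e^{\ii\phi_i} \quad \text{for } i \in B.
\end{equation}
The vertex is \emph{feasible} if $z$ satisfies all constraints outside $B$. If $V=\{0\}$ there is a single vertex, with $B=\emptyset$ and $z=0$. Let $\omega$ be the measure on vertices that gives mass $1$ to each $B$, spread uniformly over the phases, and let $\mu_\cC$ be its restriction to the feasible vertices.

\begin{proposition}
\label{prop: mass}
For any $x_1,\ldots,x_n$ and almost every $(u_1,\ldots,u_n)$, $\mu_\cC$ is a probability measure.
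\end{proposition}

No novelty is claimed for this identity. It is the counterpart, with the inequalities reversed, of the invariance of the volume of planar branched polymers \citep{Brydges03,Kenyon09,Meszaros13}, and it is related to the equilibrium measures of pluripotential theory \citep{Klimek91}. A short direct proof is included.

A random vertex with distribution $\mu_\cC$ can be maintained as the family grows. Let $\cC'$ be obtained by adding a constraint $(x_0,u_0)$. The \emph{update} of a vertex $(B,\phi)$ with point $z$ is defined as follows.
\begin{itemize}
\item[(U1)] If $x_0 \notin V$, the index $0$ is added to $B$, with an independent uniform phase.
\item[(U2)] If $x_0 \in V$ and $z$ satisfies the new constraint, the vertex is kept.
\item[(U3)] Otherwise, a new vertex is drawn from $\mu_{\cC'}$ conditioned on $0 \in B$.
\end{itemize}
Step (U3) can be done by drawing uniformly a basis that contains $0$, and its phases, until the result is feasible. A faster method is given in Section~\ref{sec: comp}.

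The proposed procedure, which will be called \emph{matrix inverse sampling} of order $r$, can now be described. Let $t_1<t_2<\cdots$ be the times of a simulated Poisson process of rate $1$, independent of the data, and let $W_0=0$. Stage $k$, for $k=1,\ldots,r$, starts from the empty family of constraints and its single vertex. It goes in increasing order through the indices $n$ that have not been retired in earlier stages, and does the following for each of them.
\begin{enumerate}
\item If the current vertex has $|B|=d$ and its point $z$ fulfils
\begin{equation}
\label{eq: stop}
h(W_{k-1}+\re(zz^*)) < t_n,
\end{equation}
the stage ends. Its output is $Z_k=z$ and $W_k = W_{k-1}+\re(Z_kZ_k^*)$, and the $d$ indices in $B$ are retired.
\item Otherwise $X_n$ is observed, unless it is already stored, and the vertex is updated with the constraint $(X_n,\ t_n - X_n\T W_{k-1} X_n)$.
\end{enumerate}
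The result is $W=W_r$, and $N$ denotes the total number of observations taken. The procedure uses $\cX$ and $r$, but no knowledge of $P$.

For $d=1$ and $\cX=\{0,1\}$, stage $k$ ends after the $k$-th success. Thus $N$ is the stopping time of inverse binomial sampling, and $W=t_N$ is Huber's statistic. In general, each stage reuses the observations that the earlier ones did not retire. The idea of reusing the part of a Poisson process that lies above a random surface, here $t = x\T W_{k-1}x$, is borrowed from the soft local times of \citet{Popov15}.

\begin{theorem}
\label{teo: main}
For any $P \in \cP$ and $r \in \mathbb N$, matrix inverse sampling stops with probability $1$, and the following hold.
\begin{enumerate}
\item[(a)] The $2r$ vectors $\re Z_k$, $\im Z_k$ are independent and normal, with mean $0$ and covariance matrix $\Sigma^{-1}/2$. Thus $2W$ is Wishart with $2r$ degrees of freedom and scale matrix $\Sigma^{-1}$.
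\item[(b)] Given $Z_1,\ldots,Z_r$, the variable $N-rd$ is Poisson with mean $h(W)-\tr(\Sigma W)$. In particular,
\begin{equation}
\label{eq: EN}
\E[N] = \E[h(W)].
\end{equation}
\item[(c)] The $r$ groups of retired observations are independent of each other and of $Z_1,\ldots,Z_r$. Each group, listed in random order, has density $\det(x_1,\ldots,x_d)^2/(d!\det\Sigma)$ with respect to $P^d$.
\end{enumerate}
\end{theorem}

The singular case $2r<d$ is included. Equation \eqref{eq: EN} generalizes the formula $\E[N]=r/p$, and shows that the average sample size depends on $P$ only through $\Sigma$. It is asymptotic to $r\ell$ for large $r$, according to the next result.

\begin{proposition}
\label{prop: size}
Let $w = \E[\max_{x \in \cX} x\T\xi]$, where $\xi$ is normal with mean $0$ and covariance matrix $\Sigma^{-1}/2$. Then
\begin{equation}
\label{eq: size}
r\ell \leq \E[N] \leq \bigl(\sqrt{r\ell}+w\bigr)^2 + \ell/2.
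\end{equation}
In all cases $w^2 \leq d\ell/2$. In addition, $w^2 \leq \tr(\Sigma^{-1})/2$ for the unit ball, and $w^2 \leq \ell\log|\cX|$ for a finite set.
\end{proposition}

To assess this sample size, consider an arbitrary sequential procedure. It consists of an almost surely finite stopping time $N'$ and a statistic $W'$ based on $X_1,\ldots,X_{N'}$, both of which may use independent randomization. The procedure will be called \emph{exact of order $r$} on a class of distributions if $2W'$ is Wishart with $2r$ degrees of freedom and scale matrix $\Sigma^{-1}$ for every member of the class.

\begin{theorem}
\label{teo: lower}
\begin{enumerate}
\item[(a)] Any procedure that is exact of order $r$ on $\cP$ satisfies, for every $P \in \cP$,
\begin{equation}
\label{eq: lower}
\E[N'] \geq \left( 1-\sqrt{\frac{2\log\ell}{\ell}}-\frac1\ell \right) \E[N].
\end{equation}
\item[(b)] If $\cX$ is replaced by an unbounded set that spans $\R^d$, no procedure is exact of order $r$, even on the finitely supported distributions with nonsingular $\Sigma$.
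\end{enumerate}
\end{theorem}

The bound \eqref{eq: lower} holds at each distribution, and not only in the worst case. Its factor does not depend on $r$ and tends to $1$ as $\ell \rightarrow \infty$. This covers both the rare-event limit, in which $\Sigma$ approaches a singular matrix, and the limit $d \rightarrow \infty$.

\section{Discussion and additional properties}
\label{sec: disc}

\subsection{Significance of the results}

By Theorem~\ref{teo: main}, any exact method of inference for a sample from a centred normal distribution can be applied to bounded data with nonsingular $\Sigma$. For the losses of Section~\ref{sec: motiv} this gives the following.

\begin{proposition}
\label{prop: loss}
Let $P \in \cP$ and $\Omega>0$.
\begin{enumerate}
\item[(a)] For any $c \neq 0$ and any measurable $L \geq 0$, the estimator $\hat\theta_c = \Omega/(c\T Wc)$ has risk $\E[L(\hat\theta_c/\theta_c)] = \bar\eta(\Omega)$, as given by \eqref{eq: eta}.
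\item[(b)] For $2r \geq d$ and $\hat\Sigma = \Omega W^{-1}$, the joint distribution of the eigenvalues of $\Sigma^{-1}\hat\Sigma$, and hence that of $s(\hat\Sigma,\Sigma)$, does not depend on $P$. If $\Omega=r$ and $2r \geq d+2$, then
\[
\E[s(\hat\Sigma,\Sigma)] \leq 1+\sqrt\delta+\delta, \qquad \delta = \frac{d(d+1)}{2r-d-1}.
\]
\end{enumerate}
\end{proposition}

Part (a) does not involve the dimension. Thus the values of $r$ computed for Bernoulli trials remain valid. For instance, \citet{Mendo10} finds that $r=75$ and $\Omega=\sqrt{r(r-1)}$ give a limiting mean symmetric ratio below $1.1$. The same choice gives this guarantee for each $\theta_c$, from a single run, for every $d$ and every $P \in \cP$.

For regression, let $d \geq 2$, write $X=(U\T,Y)\T$ with $Y$ scalar, and partition $\Sigma$ and $W$ accordingly. Let $\beta$ minimize $\E[(Y-\beta\T U)^2]$, and let $\sigma^2$ be the minimum. The regression of $Y$ on $U$ need not be linear or homoscedastic.

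\begin{proposition}
\label{prop: reg}
For any $P \in \cP$, the estimator $\hat\beta = -W_{UY}/W_{YY}$ is unbiased, and for $r \geq 2$ its covariance matrix is $\sigma^2\Sigma_{UU}^{-1}/(2r-2)$. For any $v \neq 0$,
\begin{equation}
\label{eq: student}
\frac{\sqrt{2r-1}\; v\T(\hat\beta-\beta)}{\sqrt{v\T W_{UU}v/W_{YY}-(v\T\hat\beta)^2}}
\end{equation}
has Student's distribution with $2r-1$ degrees of freedom.
\end{proposition}

Taking $U=1$ gives an exact Student interval for the mean of any nonconstant variable with known bounds.

The distribution in Theorem~\ref{teo: main}(c) is the volume-rescaled distribution of \citet{Derezinski22}. They use it to remove the bias of least squares, and sample from it by rejection, starting from an approximation of $\Sigma$. Here it is obtained as a by-product, with no preliminary estimate.

The inverse in Theorem~\ref{teo: main}(a) is essential. In Bernoulli trials, any event of positive probability that is determined by a sequential procedure has probability at least a constant times a power of $p$ as $p \rightarrow 0$ \citep{Keane94}. A centred normal variable with variance $p$ exceeds $1$ with smaller probability than that, and so it cannot be generated.

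\subsection{Comparison with procedures that are not exact}

Theorem~\ref{teo: lower} concerns exact procedures only, and its bound is uninformative for small $\ell$. A procedure that merely bounds the risk may be cheaper. If $\ell$ is known, the sample second-moment matrix achieves $s(\hat\Sigma,\Sigma) \leq 1+\epsilon$ with high probability from the order of $\ell\epsilon^{-2}\log(2d)$ observations \citep{Tropp12}. A Wishart matrix needs $r$ of order $d\epsilon^{-2}$ for this, that is, the order of $\ell d\epsilon^{-2}$ observations.

Similarly, for large $r$ the estimator $\hat\beta$ has the precision of about $2r$ homoscedastic observations, whereas about $r\ell$ observations are taken. For some distributions this is a real loss, and for others it is not. Let $\cX$ be the disc of radius $\sqrt2$, and let $X$ equal $(1,1)\T$ or $(1,-1)\T$ with probability $p/2$ each, and $0$ otherwise. Then $\ell=2/p$. Least squares with $r\ell$ observations has asymptotic variance $1/(2r)$, and the variance of $\hat\beta$ is $1/(2r-2)$.

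\subsection{Implementation by pivoting}
\label{sec: comp}

Rejection sampling in (U3) may take a time that is exponential in $d$. It can be replaced by a method that adapts the construction of random branched polymers by \citet{Kenyon09}. The bound in the violated constraint is treated as a variable $\rho^2$, and $\rho$ is decreased from $|x_0\T z|$ to $\sqrt{u_0}$. Starting with $D=B\cup\{0\}$, the following steps are repeated.
\begin{itemize}
\item[(P1)] The constraints in $D$ are tight at $z$. Take a nontrivial real relation $\sum_{i \in D}\gamma_ix_i=0$, and let
\begin{equation}
\label{eq: alpha}
\alpha_i = \gamma_i\gamma_0 \re\bigl( x_i\T z\; \overline{x_0\T z} \bigr), \qquad i \in D.
\end{equation}
Choose $i \in D$ with probability proportional to $\max\{-\alpha_i,0\}$. Set $B=D\setminus\{i\}$, with the phases determined by $z$.
\item[(P2)] Decrease $\rho$ with $B$ and its phases fixed, so that $z$ moves along a straight line. If $\rho$ reaches $\sqrt{u_0}$, the update ends. If a constraint $j \notin B$ becomes tight before that, set $D=B\cup\{j\}$ and return to (P1).
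\end{itemize}
Each execution of (P1) is called a \emph{pivot}. Since $\sum_i\alpha_i=0$ and $\alpha_0>0$, the choice in (P1) is always possible, and the index $0$ is never removed.

\begin{theorem}
\label{teo: pivot}
Theorem~\ref{teo: main} remains valid if (U3) is replaced by pivoting. For any $P \in \cP$, the average total number of pivots is then at most $25\,rd^2\E[N]$.
\end{theorem}

A pivot and the subsequent move take $O(d^3+dN)$ operations in exact real arithmetic. Apart from pivots, there are at most $rN$ updates, each of which takes $O(d^3)$ operations and one evaluation of $h$. For a ball this evaluation is the computation of a largest eigenvalue.

\section{Proofs}
\label{sec: proofs}

Given a family of constraints, let $m=\dim V$, and identify $V$ with $\R^m$ by means of an orthonormal basis. Let $\Delta_B$ be the determinant of $(x_i)_{i \in B}$, let $\dd z$ be Lebesgue measure on $\mathbb C^m$, and let $\dd\phi_i$ be the uniform probability measure on $[0,2\pi)$. The measure $\dd u_i\,\dd\phi_i$ is $1/\pi$ times the area element of $\sqrt{u_i}e^{\ii\phi_i}$, and the map $z \mapsto (x_i\T z)_{i \in B}$ has real Jacobian $\Delta_B^2$. Thus, under \eqref{eq: vertex},
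\begin{equation}
\label{eq: jac}
\prod_{i \in B} \dd u_i\,\dd\phi_i = \pi^{-m}\Delta_B^2\,\dd z.
\end{equation}
For a positive definite matrix $A$,
\begin{equation}
\label{eq: gauss}
\pi^{-m}\int_{\mathbb C^m} \exp(-z^*Az)\,\dd z = 1/\det A.
\end{equation}
The Mecke formula \citep[chapter~4]{Last17} will also be used. For a Poisson process $\Pi$ with $\sigma$-finite intensity $\Lambda$ and measurable $f \geq 0$, it states that
\begin{equation}
\label{eq: mecke}
\E\Bigl[\sum f(y_1,\ldots,y_j,\Pi\setminus\{y_1,\ldots,y_j\})\Bigr] = \int \E[f(y_1,\ldots,y_j,\Pi)]\,\Lambda^j(\dd y),
\end{equation}
where the sum is over ordered $j$-tuples of distinct points of $\Pi$.

\begin{proof}[Proof of Proposition~\ref{prop: mass}]
The case $m=0$ is trivial. Otherwise let $F(u)$ be the total mass of $\mu_\cC$, which is a bounded measurable function of $u=(u_1,\ldots,u_n)$. Take any $\lambda_1,\ldots,\lambda_n>0$, and integrate $F$ against $\prod_i\lambda_ie^{-\lambda_iu_i}$. In the term that corresponds to $B$, the integral over $u_j>|x_j\T z|^2$ gives $\exp(-\lambda_j|x_j\T z|^2)$ for each $j \notin B$. Using \eqref{eq: jac} and \eqref{eq: gauss} for the other variables,
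\begin{align*}
\int F(u)\prod_{i=1}^n\lambda_ie^{-\lambda_iu_i}\,\dd u
&= \sum_B \Delta_B^2 \prod_{i \in B}\lambda_i \cdot \pi^{-m}\int \exp\Bigl(-\sum_{i=1}^n\lambda_i|x_i\T z|^2\Bigr)\dd z \\
&= \frac{\sum_B\Delta_B^2\prod_{i \in B}\lambda_i}{\det\bigl(\sum_{i}\lambda_ix_ix_i\T\bigr)} = 1,
\end{align*}
where the last step is the Cauchy--Binet formula. Hence $F$ has the same Laplace transform as the constant $1$, and $F=1$ almost everywhere.
\end{proof}

\begin{lemma}
\label{lem: update}
For any $x_0,\ldots,x_n$ and almost every $(u_0,\ldots,u_n)$, the update transforms a vertex with distribution $\mu_\cC$ into one with distribution $\mu_{\cC'}$.
\end{lemma}

\begin{proof}
If $x_0 \notin V$, the bases of $\cC'$ are the sets $B\cup\{0\}$ with $B$ a basis of $\cC$. The values $x_j\T z$, $j \geq 1$, are determined by those with $j \in B$. Thus feasibility is not affected by $(u_0,\phi_0)$, and (U1) gives $\mu_{\cC'}$.

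If $x_0 \in V$, the restriction of $\mu_{\cC'}$ to $\{0 \notin B\}$ equals the restriction of $\mu_\cC$ to $\{|x_0\T z|^2<u_0\}$. This part is produced by (U2). Both measures have mass $1$ by Proposition~\ref{prop: mass}. Therefore (U3) is used with probability $\mu_{\cC'}\{0 \in B\}$, and it produces the remaining part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo: main}]
Let $\Pi_k$ be the set of pairs $(X_n,\ t_n-X_n\T W_{k-1}X_n)$ with $n$ not retired before stage $k$. It will be shown by induction that, given the outputs and the retired vectors of the earlier stages, $\Pi_k$ is a Poisson process on $\cX\times(0,\infty)$ with intensity $P(\dd x)\,\dd u$. For $k=1$ this holds because the $X_n$ are independent marks of the $t_n$.

Assume that it holds for $k$, and condition as indicated. Write $\Pi=\Pi_k$, $q(x)=x\T W_{k-1}x$ and
\begin{equation}
H(z) = h(W_{k-1}+\re(zz^*)) = \max_{x \in \cX}\bigl(q(x)+|x\T z|^2\bigr).
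\end{equation}
The constraint $(x,u)$ has time $q(x)+u$. The definition of $H$ gives the following two facts.
\begin{itemize}
\item[(i)] A constraint that is tight at $z$ has time at most $H(z)$.
\item[(ii)] A constraint with time greater than $H(z)$ is satisfied by $z$.
\end{itemize}

Let the updates continue indefinitely, ignoring the test \eqref{eq: stop}. Let $\Pi(t)$ be the finite family of constraints with time at most $t$, and let $B_t$ and $z_t$ be the basis and the point after these have been processed. By \eqref{eq: mecke}, almost surely no finite sequence of distinct points of $\Pi$ belongs to the exceptional set of Lemma~\ref{lem: update}. Thus, given $\Pi$, the vertex at time $t$ has distribution $\mu_{\Pi(t)}$.

Let $A_t$ be the event that $|B_t|=d$ and $H(z_t) \leq t$. On $A_t$ the vertex never changes again, by (ii). So these events increase with $t$. The stage ends if and only if one of them occurs, and on $A_t$ its output is $Z_k=z_t$.

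By (i) and (ii), the feasible vertices of $\Pi(t)$ that give rise to $A_t$ can be described without truncating $\Pi$. They are the pairs $(B,\phi)$, with $B$ formed by $d$ points of $\Pi$ that have linearly independent vectors, whose point $z$ has $H(z) \leq t$ and satisfies all of $\Pi\setminus B$. The last condition means that $\Pi\setminus B$ has no points in
\[
R_z = \{(x,u) : u \leq |x\T z|^2\},
\]
a set with intensity measure $z^*\Sigma z$. Let $x_{B_t}$ be the vectors of the basis in random order, and let $f \geq 0$ be measurable. From \eqref{eq: mecke} with $j=d$ and \eqref{eq: jac},
\begin{align}
&\E[1_{A_t}f(x_{B_t},z_t,\Pi\setminus B_t)] \nonumber\\
&\quad = \int\frac{\det(x_1,\ldots,x_d)^2}{d!}P^d(\dd x)\int_{H(z)\leq t}\E[1_{\{\Pi\cap R_z=\emptyset\}}f(x,z,\Pi)]\,\frac{\dd z}{\pi^d} \nonumber\\
&\quad = \int\frac{\det(x_1,\ldots,x_d)^2}{d!\det\Sigma}P^d(\dd x)\int_{H(z)\leq t}\E[f(x,z,\Pi\setminus R_z)]\,\frac{\det\Sigma}{\pi^d}e^{-z^*\Sigma z}\,\dd z.
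\label{eq: joint}
\end{align}
The last step uses the independence of $\Pi$ on disjoint sets.

Expanding the determinants over permutations gives $\E[\det(X_1,\ldots,X_d)^2]=d!\det\Sigma$. Together with \eqref{eq: gauss}, this shows that both weights in \eqref{eq: joint} are probability densities. Taking $f=1$ and $t\rightarrow\infty$ shows that the stage ends almost surely. For general $f$, the same limit gives three conclusions:
\begin{itemize}
\item The retired vectors have the density in (c) and are independent of $Z_k$.
\item $Z_k$ has density $\pi^{-d}\det\Sigma\,\exp(-z^*\Sigma z)$. Thus its real and imaginary parts are independent and normal, with covariance matrix $\Sigma^{-1}/2$.
\item Given the retired vectors and $Z_k$, the remaining constraints form a Poisson process with intensity $P(\dd x)\,\dd u$ on the complement of $R_{Z_k}$.
\end{itemize}
The map $(x,u)\mapsto(x,u-|x\T Z_k|^2)$ takes the remaining constraints to $\Pi_{k+1}$. It takes their intensity to $P(\dd x)\,\dd u$ on the whole of $\cX\times(0,\infty)$. This completes the induction. Since the conditional distributions just found do not depend on the earlier stages, (a) and (c) follow.

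As for (b), the vertex changes only when the constraint being processed enters the basis. Thus the final vertex of stage $k$ is reached at the time of one of its tight constraints, which by (i) is at most $H(Z_k)=h(W_k)$. Consequently
\begin{equation}
\label{eq: frozen}
|B_t|=d \quad\text{and}\quad z_t=Z_k \qquad \text{for all } t \geq h(W_k).
\end{equation}
It follows from \eqref{eq: stop} that the stage processes exactly the non-retired indices with $t_n \leq h(W_k)$. As $h(W_k)$ is nondecreasing in $k$, $N$ is the number of indices with $t_n \leq h(W)$.

These include the $rd$ retired indices. By the induction statement for $\Pi_{r+1}$, the number of the others is, given $Z_1,\ldots,Z_r$, Poisson with mean
\[
\int\bigl(h(W)-x\T Wx\bigr)P(\dd x) = h(W)-\tr(\Sigma W).
\]
Finally, $\E[W]=r\Sigma^{-1}$ gives $\E[\tr(\Sigma W)]=rd$, and \eqref{eq: EN} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: size}]
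Since $h$ is convex, $\E[h(W)] \geq h(\E[W]) = r\ell$.

The upper bound follows from the standard Chevet--Gordon argument. Let $G$ be a $d\times2r$ matrix with independent standard normal entries. Then $\sqrt{h(W)}$ is distributed as $\max y\T Gv$, where $v$ ranges over the unit vectors of $\R^{2r}$ and $y$ over $(2\Sigma)^{-1/2}\cX$. Here $|y|^2 \leq \ell/2$, and therefore
\begin{align*}
\E[(y\T Gv-\tilde y\T G\tilde v)^2] &= |y-\tilde y|^2+(y\T\tilde y)\,|v-\tilde v|^2 \\
&\leq |y-\tilde y|^2+(\ell/2)|v-\tilde v|^2.
\end{align*}
The right-hand side is the mean squared increment of $y\T g+\sqrt{\ell/2}\,v\T\tilde g$, where $g$ and $\tilde g$ are independent standard normal vectors. By the Sudakov--Fernique inequality \citep[section~7.2]{Vershynin18}, of two centred Gaussian processes the one with larger increments has the larger expected maximum. Hence $\E[\sqrt{h(W)}] \leq w+\sqrt{r\ell}$.

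The maximum is a Lipschitz function of $G$ with constant $\sqrt{\ell/2}$. By the Gaussian Poincar\'e inequality \citep[section~3.7]{Boucheron13}, its variance is at most $\ell/2$. This proves \eqref{eq: size}.

The first two bounds on $w$ follow from $x\T\xi \leq \sqrt\ell\,|\Sigma^{1/2}\xi|$ and from $x\T\xi \leq |\xi|$, respectively. The third is the usual bound for the expected maximum of $|\cX|$ centred normal variables with variance at most $\ell/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo: lower}]
Fix $P$, $x \in \cX$ and $\tau>0$, and let $\epsilon=1-e^{-\tau}$. Let $\tilde P$ be the mixture of $P$, with weight $1-\epsilon$, and a point mass at $x$, with weight $\epsilon$. Its second-moment matrix $\tilde\Sigma=(1-\epsilon)\Sigma+\epsilon xx\T$ is nonsingular.

Since $\tilde P^n \geq e^{-\tau n}P^n$ for all $n$, summing over the values of $N'$ gives, for any measurable set $A$,
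\[
\Pr\nolimits_{\tilde P}[W' \in A] \geq \E_P[e^{-\tau N'}1_{\{W' \in A\}}].
\]
The joint density of the $2r$ normal vectors in Theorem~\ref{teo: main}(a) is $\pi^{-rd}(\det\Sigma)^r\exp(-\tr(\Sigma W))$. The likelihood ratio of $\tilde\Sigma$ to $\Sigma$ thus depends only on $W$, and so it is also the likelihood ratio for the distribution of $W$. As the procedure is exact, it follows that, almost surely under $P$,
\begin{equation}
\label{eq: laplace}
\E[e^{-\tau N'}\mid W'] \leq \left(\frac{\det\tilde\Sigma}{\det\Sigma}\right)^{r}\exp\bigl(-\epsilon\,(x\T W'x-\tr(\Sigma W'))\bigr),
\end{equation}
where
\begin{equation}
\label{eq: det}
\det\tilde\Sigma/\det\Sigma = e^{-\tau d}\bigl(1+(e^\tau-1)x\T\Sigma^{-1}x\bigr).
\end{equation}

(a) Since $\ell \geq 1$, \eqref{eq: det} is at most $\ell e^{-\tau(d-1)}$. Jensen's inequality applied to \eqref{eq: laplace} gives
\[
\tau\E[N'\mid W'] \geq \epsilon\,(x\T W'x-\tr(\Sigma W'))+r\tau(d-1)-r\log\ell.
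\]
This holds simultaneously for all $x$ in a countable dense subset of $\cX$. Therefore $x\T W'x$ can be replaced by $h(W')$. Taking expectations, and using \eqref{eq: EN} and $\epsilon \leq \tau$,
\[
\tau\E[N'] \geq \epsilon(\E[N]-rd)+r\tau(d-1)-r\log\ell \geq \epsilon\E[N]-r\tau-r\log\ell.
\]
Now $\epsilon \geq \tau-\tau^2/2$, and $r \leq \E[N]/\ell$ by \eqref{eq: size}. Hence
\[
\frac{\E[N']}{\E[N]} \geq 1-\frac\tau2-\frac1\ell-\frac{\log\ell}{\tau\ell}.
\]
For $\ell>1$, the choice $\tau=\sqrt{2(\log\ell)/\ell}$ gives \eqref{eq: lower}. For $\ell=1$ the bound is trivial.

(b) The derivation of \eqref{eq: laplace} does not use boundedness, and $\tilde P$ is finitely supported if $P$ is. Take $x_j \in \cX$ with $|x_j|\rightarrow\infty$ and $x_j/|x_j|\rightarrow v$. Almost surely $v\T W'v>0$. Then the exponential factor in \eqref{eq: laplace} decays exponentially in $|x_j|^2$, whereas \eqref{eq: det} grows polynomially. Thus $\E[e^{-\tau N'}]=0$, which contradicts the finiteness of $N'$.
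\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: loss}]
By Theorem~\ref{teo: main}(a), $\theta_c\,c\T Wc$ is the sum of the squares of $2r$ independent centred normal variables with variance $1/2$. It therefore has density $\nu^{r-1}e^{-\nu}/(r-1)!$, which gives (a).

For (b), let $S=\Sigma^{1/2}W\Sigma^{1/2}/\Omega$. The matrix $2\Omega S$ is Wishart with identity scale matrix, and the eigenvalues of $\Sigma^{-1}\hat\Sigma$ are those of $S^{-1}$. This proves the first assertion.

For $\Omega=r$, it holds that $\E[S]=I$ and $\E[S^{-1}]=2rI/(2r-d-1)$ \citep[section~3.2]{Muirhead82}. The quantity $s=s(\hat\Sigma,\Sigma)$ is an eigenvalue of $S$ or of $S^{-1}$. Hence $s+1/s-2 \leq \tr(S+S^{-1}-2I)$, and the right-hand side has mean $\delta$. By Jensen's inequality $(\E[s]-1)^2 \leq \delta\E[s]$, which implies $\E[s] \leq 1+\sqrt\delta+\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: reg}]
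Let $\xi=(\xi_U\T,\xi_Y)\T$ be one of the $2r$ normal vectors in Theorem~\ref{teo: main}(a). Its density is proportional to $\exp(-\xi\T\Sigma\xi)$. Since $\E[U(Y-\beta\T U)]=0$,
\[
\xi\T\Sigma\xi = (\xi_U+\beta\xi_Y)\T\Sigma_{UU}(\xi_U+\beta\xi_Y)+\sigma^2\xi_Y^2.
\]
Thus $-\xi_U$ equals $\beta\xi_Y$ plus a centred normal vector with covariance matrix $\Sigma_{UU}^{-1}/2$, independent of $\xi_Y$. This is a normal regression through the origin with $2r$ observations. Its least-squares estimator is $\hat\beta$, and \eqref{eq: student} is the usual Student statistic for the response $-v\T\xi_U$.

Given the values of $\xi_Y$, the estimator $\hat\beta$ has mean $\beta$ and covariance matrix $\Sigma_{UU}^{-1}/(2W_{YY})$. The variable $\sigma^2W_{YY}$ is gamma with shape $r$. Hence $\E[W_{YY}^{-1/2}]$ is finite, and $\E[1/W_{YY}]=\sigma^2/(r-1)$ for $r \geq 2$. The stated moments follow.
\end{proof}

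For the next two lemmas, fix $x_1,\ldots,x_n$ and $x_0 \in V\setminus\{0\}$; in no other case are there pivots. Write $u=(u_1,\ldots,u_n)$. For a vertex $(B,\phi)$ of $\cC'$, let $z(\rho)$ be its point when $u_0$ is replaced by $\rho^2$, and let $I(B,\phi)$ be the set of $\rho>0$ for which the vertex is then feasible.

The function $z(\rho)$ is affine, and so $I(B,\phi)$ is an open interval. If $0 \notin B$, the interval is $(|x_0\T z|,\infty)$ when the vertex is feasible for $\cC$, and is empty otherwise. If $0 \in B$ it is bounded, because $x_1,\ldots,x_n$ span $V$. Define
\begin{equation}
J = \omega\{(B,\phi) : 0 \in B,\ I(B,\phi)\cap(\sqrt{u_0},\infty)\neq\emptyset\}.
\end{equation}

\begin{lemma}
\label{lem: pivot}
For almost every $(u_0,u)$ the following holds. If the initial vertex has distribution $\mu_\cC$, the update with pivoting ends almost surely, its result has distribution $\mu_{\cC'}$, and its average number of pivots is at most $J$.
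\end{lemma}

\begin{proof}
A triple $(u,B,\phi)$ with $I(B,\phi)\neq\emptyset$ will be called a \emph{segment}. Let $M$ be the measure $\dd u\times\omega$ on segments, and let $M_0$ and $M_1$ be its restrictions to $0 \notin B$ and to $0 \in B$. Note that $M_0=\dd u\,\mu_\cC$. The main step is to show that a pivot sends $M$ to $M_1$.

A \emph{junction} consists of a set $D\ni0$ such that $D\setminus\{0\}$ is a basis, a point $z$ with $x_i\T z\neq0$ for $i \in D$, and values $u_j>|x_j\T z|^2$ for $j \notin D$. It determines $\rho=|x_0\T z|$, and $u_i=|x_i\T z|^2$ for $i \in D\setminus\{0\}$. For each $D$, junctions are given the measure
\[
Q = \pi^{-m}\rho^{-2}\,\dd z\prod_{j \notin D}\dd u_j.
\]
By Cramer's rule, the relation in (P1) can be normalized so that $\gamma_i^2=\Delta_{D\setminus\{i\}}^2$. Then $\alpha_0=\gamma_0^2\rho^2>0$.

Take $i \in D\setminus\{0\}$ with $\alpha_i\neq0$. Then $\gamma_i\neq0$, and the junction defines a vertex with basis $D\setminus\{i\}$. Along the corresponding line $z(\rho)$, the sum $\gamma_ix_i\T z+\gamma_0x_0\T z$ is constant, and $x_0\T z$ is proportional to $\rho$. Thus, at the junction,
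\begin{equation}
\label{eq: deriv}
\frac{\dd}{\dd\rho}|x_i\T z(\rho)|^2 = -\frac{2\alpha_i}{\gamma_i^2\rho}.
\end{equation}
So the junction is the lower end of a segment with basis $D\setminus\{i\}$ if $\alpha_i>0$, and the upper end if $\alpha_i<0$. The same description is valid for $i=0$.

Conversely, except for an $M$-null set of segments, every positive finite end arises in this way from exactly one junction and one index. This is clear if $0 \notin B$. If $0 \in B$, the end is a root of an equation $|x_i\T z(\rho)|^2=u_i$, $i \notin B$, whose left-hand side is not constant. This implies that $B\cup\{i\}\setminus\{0\}$ is a basis. A double root, or a common root of two such equations, occurs only for a null set of values of $(u_j)_{j \notin B}$.

In the coordinates of the junction at a given end, the measure on segments with basis $D\setminus\{i\}$ is
\begin{equation}
\label{eq: flux}
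M = |\alpha_i|\,Q.
\end{equation}
For $i=0$ this is \eqref{eq: jac}. For $i\neq0$, first replace the variable $u_i$ by the end $\rho$. This is one-to-one for each sign of $\alpha_i$, and \eqref{eq: deriv} gives
\[
\dd u_i = \frac{2|\alpha_i|}{\gamma_i^2\rho}\,\dd\rho = \frac{|\alpha_i|}{\gamma_i^2\rho^2}\,\dd(\rho^2).
\]
Then apply \eqref{eq: jac} to the basis $D\setminus\{i\}$, with $\rho^2$ in the role of $u_0$. This contributes $\pi^{-m}\gamma_i^2\,\dd z$, and \eqref{eq: flux} follows.

Let $K$ be the kernel that takes a segment to the one chosen by (P1) at its lower end. It is defined as zero if that end is $0$ or is not a junction as described. By \eqref{eq: flux}, the mass of $M$ that arrives at junctions is $\sum_i\max\{\alpha_i,0\}\,Q$. Since $\sum_i\alpha_i=0$, step (P1) sends $\max\{-\alpha_i,0\}\,Q$ to the segments with basis $D\setminus\{i\}$. By \eqref{eq: flux} again, and because every segment with $0 \in B$ has a positive finite upper end,
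\[
MK = M_1.
\]
If $\sum_{j=0}^{l}M_0K^j \leq M$, then $\sum_{j=0}^{l+1}M_0K^j \leq M_0+MK = M$. By induction,
\begin{equation}
\label{eq: occ}
\sum_{j=0}^\infty M_0K^j \leq M.
\end{equation}

The kernel $K$ does not change $u$. Thus, for almost every $u$, the chain of segments started from $\mu_\cC$ has an expected occupation measure bounded by $\omega$. In particular, it almost surely avoids the exceptional segments. Since $\omega$ is finite, the chain has finitely many steps, and its last interval has lower end $0$. The visited intervals are disjoint and cover $(0,\infty)$ except for finitely many points.

For almost every $u_0$, therefore, almost surely exactly one visited interval contains $\sqrt{u_0}$. Its vertex is the result of the update, and it is the initial vertex precisely in case (U2). By \eqref{eq: occ}, its distribution is bounded by the restriction of $\omega$ to $\{\sqrt{u_0} \in I(B,\phi)\}$, which is $\mu_{\cC'}$. Both are probability measures, and so they are equal.

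Each pivot of the update starts a segment that is counted in $J$. The last assertion thus also follows from \eqref{eq: occ}.
\end{proof}

\begin{lemma}
\label{lem: count}
Let $\kappa=1+1/(2d)$. If $u_0$ is fixed and $u_1,\ldots,u_n$ are independent, with $u_i$ uniform on an interval $(0,b_i)$, then
\begin{equation}
\E[J] \leq 4ed^2\,\E\bigl[\mu_\cC\{\kappa^2|x_0\T z|^2>u_0\}\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $A\subseteq\{1,\ldots,n\}$ index $m-1$ linearly independent vectors. Given phases $\phi_A$, the equations \eqref{eq: vertex} for $i \in A$ define a complex line. Let $G_A(u,\phi_A)$ be $1$ if this line contains a point $y$ that satisfies the constraints of $\cC$ outside $A$ and has $|x_0\T y|^2>u_0$, and $0$ otherwise. Writing $B=A\cup\{0\}$ in the definition of $J$,
\begin{equation}
\label{eq: JG}
J \leq \sum_A\int G_A(u,\phi_A)\,\dd\phi_A.
\end{equation}

Suppose that $G_A(u,\phi_A)=1$. Let $u'$ be obtained from $u$ by dividing $u_i$ by $\kappa^2$ for $i \in A$. The point $y/\kappa$ lies on the line defined by $u'$ and $\phi_A$, which will be regarded as a Euclidean plane. On it, a constraint $j \notin A$ with $x_j$ in the span of $(x_i)_{i \in A}$ is satisfied everywhere. Any other constraint $j \notin A$ defines a disc of some radius $R_j$, and $y/\kappa$ is within $R_j/\kappa$ of its centre. There is at least one such disc, and almost surely they are all different.

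The intersection of these discs is a bounded convex set that contains $y/\kappa$. With finitely many exceptions, each point of its boundary lies on a single circle $j$. It is then the point of a feasible vertex for $u'$, with basis $A\cup\{j\}$, and $\phi_j$ is an angular coordinate on that circle.

By convexity, there is a closed half-plane, with $y/\kappa$ on its edge, on which $|x_0\T z| \geq |x_0\T y|/\kappa$. The part of the boundary within this half-plane subtends an angle $\pi$ at $y/\kappa$. An arc of circle $j$ with central angle $\psi$ has length $R_j\psi$, and is at distance at least $R_j(\kappa-1)/\kappa$ from $y/\kappa$. So it subtends at most $\psi\kappa/(\kappa-1)$. Hence the central angles of the arcs in the half-plane add up to at least $\pi(\kappa-1)/\kappa$.

Let $F_A(u)=\mu_\cC\{B\supset A,\ \kappa^2|x_0\T z|^2>u_0\}$. Dividing by $2\pi$ and integrating over $\phi_A$, the preceding bound gives, almost surely,
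\begin{equation}
\label{eq: FG}
F_A(u') \geq \frac{\kappa-1}{2\kappa}\int G_A(u,\phi_A)\,\dd\phi_A.
\end{equation}
The density of $u'$ is at most $\kappa^{2m-2}$ times that of $u$, and thus $\E[F_A(u')] \leq \kappa^{2m-2}\E[F_A(u)]$. Each basis contains $m$ sets $A$. From \eqref{eq: JG} and \eqref{eq: FG},
\[
\E[J] \leq \frac{2m\kappa^{2m-1}}{\kappa-1}\,\E\bigl[\mu_\cC\{\kappa^2|x_0\T z|^2>u_0\}\bigr].
\]
The result follows because $m \leq d$ and $\kappa^{2d} \leq e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo: pivot}]
The proof of Theorem~\ref{teo: main} uses only three properties of the update: it transforms $\mu_\cC$ into $\mu_{\cC'}$, it keeps the vertex in case (U2), and in the other cases the new constraint enters the basis. With pivoting, the first holds by Lemma~\ref{lem: pivot} and the others by construction.

Consider stage $k$, with the notation and conditioning of that proof. Given the vectors in $\Pi(t)$, the values $u_i$ are independent and uniform on $(0,t-q(x_i))$. A constraint with vector $x_0$ and time $t>q(x_0)$ has $u_0=t-q(x_0)$. The inequality $\kappa^2|x_0\T z|^2>u_0$ then implies $\kappa^2H(z)>t$. By \eqref{eq: mecke} with $j=1$ and Lemmas~\ref{lem: pivot} and \ref{lem: count}, the average number of pivots in the stage is at most
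\[
4ed^2\int_0^\infty\Pr[\kappa^2H(z_t)>t]\,\dd t.
\]
If $t \geq \kappa^2h(W_k)$, then \eqref{eq: frozen} gives $\kappa^2H(z_t)=\kappa^2h(W_k) \leq t$. Thus the integral is at most $\kappa^2\E[h(W_k)]$. After removing the conditioning, $\E[h(W_k)] \leq \E[N]$. Since $4e\kappa^2 \leq 9e<25$, summing over the $r$ stages completes the proof.
\end{proof}

\end{document}
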